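\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumitem}
\usepackage[centering]{geometry}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VAR}{\mathrm{VaR}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}

\title[Gaussian domination for the expected shortfall]{One half of the central limit theorem for the expected shortfall holds for finite samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
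Bartl and Eckstein showed that the normal approximation for the plug-in estimator of the expected shortfall can fail badly for finite samples.
Heavy tails cause polynomial deviation probabilities, and irregular quantile functions cause a second order error.
We ask what happens when the error is measured in empirical standard deviations.
We prove that the upper tail of a suitably studentized plug-in estimator at level $\alpha$ is at most $1-\Phi(z)$ whenever $N>z^2$ and $\alpha+\frac2N\leq\frac{z^2-1}{2z^2+1}$, where $N$ is the sample size.
The bound has no multiplicative constant and no remainder term, and it holds for every loss distribution.
It is attained as $N\to\infty$, and the threshold $\frac{z^2-1}{2z^2+1}$ is sharp.
The resulting confidence bound has an adversarially robust version with the same confidence level.
The proof combines the recently established validity of Gaffke's test with a sharp estimate on the first inflection point of a gamma convolution.
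\end{abstract}

\maketitle

\section{Introduction}

The expected shortfall of a real-valued financial loss $X$ at level $\alpha\in(0,\frac12)$ is
\[
\ES_\alpha(X):=\frac1\alpha\int_{1-\alpha}^1\VAR_u(X)\,du\in(-\infty,\infty],
\]
where $\VAR_u(X):=\inf\{t:\P(X\leq t)\geq u\}$.
By \cite{RU},
\begin{equation}\label{eq:RU}
\ES_\alpha(X)=\min_{c\in\R}\Big\{c+\frac1\alpha\E[(X-c)^+]\Big\},
\end{equation}
and $q:=\VAR_{1-\alpha}(X)$ is a minimizer.
Suppose that one observes independent copies $X_1,\dots,X_N$ of $X$ and wants to certify that a reported risk figure is too low.
The usual procedure is to estimate $\ES_\alpha(X)$, to subtract $z$ standard errors, and to claim the confidence $\Phi(z)$, where $\Phi$ is the standard normal distribution function.
This article determines when that claim is correct for finite $N$.
We write $\Pb:=1-\Phi$.

\subsection{The plug-in estimator}

For $x\in\R^N$ let $T(x)$ be the expected shortfall of the measure $\frac1N\sum_i\delta_{x_i}$.
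The plug-in estimator is $\widehat T_N:=T(X_1,\dots,X_N)$.
Put $\sigma^2:=\alpha^{-2}\mathrm{Var}[(X-q)^+]$.

\begin{theorem}[\cite{BJPZ,PW}]\label{thm:clt}
If $\sigma<\infty$ and $u\mapsto\VAR_u(X)$ is continuous at $1-\alpha$, then $\sqrt N(\widehat T_N-\ES_\alpha(X))$ converges weakly to $\mathcal N(0,\sigma^2)$.
\end{theorem}

Bartl and Eckstein \cite{BE} identified two obstacles to reading this as a statement about finite $N$.
The first is that $\widehat T_N$ can exceed $\ES_\alpha(X)$ by $z\sigma/\sqrt N$ with probability of order $z^{-2}$ \cite[Proposition 3.3]{BE}.
The second is an additional error of order $L/N$, where $L$ is a local Lipschitz constant of the quantile function \cite[Proposition 3.4]{BE}.
They went on to construct a different estimator, whose error is at most $\varepsilon\sigma+10L\varepsilon^2$ with probability $1-\exp(-N\varepsilon^2/700)$.

Their example for the first obstacle is driven by a single large observation.
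Such an observation also inflates the \emph{empirical} standard deviation, which is the only one available to the statistician.
This suggests the following question.

\begin{quote}
\emph{Does the normal approximation become a valid inequality for finite samples once $\sigma$ is replaced by an estimate?}
\end{quote}

For underestimation the answer is negative, since a rare large loss may be absent from the sample (cf.\ \cite{BS}).
For overestimation the answer is positive, with no assumption on $X$, in an explicit and sharp range of confidence levels.

\subsection{Finite sample performance of the studentized estimator}

For $x\in\R^N$ we write $x_{[1]}\geq\dots\geq x_{[N]}$ for the ordered coordinates, $\overline x$ for their average, and $s(x):=(\frac1N\sum_i(x_i-\overline x)^2)^{1/2}$.
Operations such as $(x-c)^+$ and $x\wedge b$, and inequalities between vectors, are understood coordinatewise.

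\begin{definition}\label{def:main}
Let $z>0$ and $N>z^2$. Set
\[
\zeta:=\frac{z}{\sqrt{N-z^2}},\qquad \ell(u):=u-\zeta\sqrt{u(1-u)}\quad\text{for }u\in[0,1].
\]
Let $u_*\in(\alpha,1)$ be the unique solution of $\ell(u_*)=\alpha$, and put $k:=\lceil Nu_*\rceil$.
Define
\[
\Sigma(x):=\frac1\alpha\, s\big((x-x_{[k]})^+\big)\qquad\text{and}\qquad\widehat\sigma_N:=\Sigma(X_1,\dots,X_N).
\]
\end{definition}

For fixed $\alpha$ and $z$ one has $k=\alpha N+z\sqrt{\alpha(1-\alpha)N}+O(1)$.
Thus $\widehat\sigma_N$ is the empirical version of $\sigma$, with $q$ replaced by a lower confidence limit for $q$.
The range in which the normal approximation is valid is described by
\[
\alpha_*(z):=\frac{z^2-1}{2z^2+1}.
\]

\begin{theorem}\label{thm:main}
Assume that
\begin{equation}\label{eq:cond}
N>z^2\qquad\text{and}\qquad\alpha+\frac2N\leq\alpha_*(z).
\end{equation}
Then, for every random variable $X$,
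\begin{equation}\label{eq:main}
\P\Big(\widehat T_N-\ES_\alpha(X)>\frac{z\,\widehat\sigma_N}{\sqrt{N-z^2}}\Big)\leq 1-\Phi(z).
\end{equation}
\end{theorem}

The loss may have atoms, gaps in its support, or infinite variance.
Condition \eqref{eq:cond} is mild, see Table \ref{tab}.
At confidence $95\%$ it holds for all $\alpha\leq0.1$ and $N\geq13$.
For $\alpha=0.025$ and $N=250$ it holds for all $z\in[1.06,15]$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}\toprule
confidence $\Phi(z)$ & $90\%$ & $95\%$ & $97.5\%$ & $99\%$\\\midrule
$\alpha_*(z)$, rounded down & $0.149$ & $0.266$ & $0.327$ & $0.373$\\\bottomrule
\end{tabular}
\medskip
\caption{The critical level of the expected shortfall.}\label{tab}
\end{table}

Neither the right-hand side of \eqref{eq:main} nor the function $\alpha_*$ can be improved.

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in(0,\frac12)$ and $z>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
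\item If $X$ satisfies the assumptions of Theorem \ref{thm:clt} and $\sigma>0$, then the probability in \eqref{eq:main} converges to $1-\Phi(z)$ as $N\to\infty$.
\item If $\alpha>\alpha_*(z)$, then for every sufficiently large $N$ there is a Bernoulli random variable $X$ for which \eqref{eq:main} is false.
\end{enumerate}
\end{theorem}

\noindent
{\bf In summary:} for large $N$, the Gaussian bound holds for all distributions if $z^2>\frac{1+\alpha}{1-2\alpha}$, and it fails for some distribution if $z^2<\frac{1+\alpha}{1-2\alpha}$.
We do not settle the window $\alpha_*(z)-\frac2N<\alpha\leq\alpha_*(z)$.

\begin{remark}
The statistic in \eqref{eq:main} differs from the textbook one in two ways, both asymptotically negligible for regular distributions.
The factor $\sqrt{N-z^2}$ is the usual conversion between Student's statistic and a self-normalized sum \cite{Efron}.
The use of $k$ in place of $\lceil\alpha N\rceil$ deals with the second obstacle above.
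It is unavoidable: with $\lceil\alpha N\rceil$ the error probability can tend to $\frac12$, see Section \ref{sec:k}.
\end{remark}

\subsection{Adversarial robustness}

Write $R(x):=T(x)-\zeta\Sigma(x)$ for the confidence bound in Theorem \ref{thm:main}.
Since $k\geq\lceil\alpha N\rceil$, it depends only on $x_{[1]},\dots,x_{[k]}$.
It is not monotone, because a single huge loss makes it very negative.
Our proof shows that one may lower the data in any data-dependent way before applying $R$, at no cost in confidence.
This removes the defect and also gives robustness.

Suppose that one observes $\widetilde X\in\R^N$, obtained from the sample by an adversary who changes at most $K$ coordinates, where $0\leq K\leq N-k$.
Discard the $K$ largest values and cap the others in the most favourable way:
\[
\widehat R_N:=\sup_{b\in\R}R(\widetilde x\wedge b),\qquad\text{where }\widetilde x_i:=\widetilde X_{[\min\{i,k\}+K]}.
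\]

\begin{theorem}\label{thm:robust}
There is an absolute constant $C$ such that the following holds under \eqref{eq:cond}.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For every $X$, with probability at least $\Phi(z)$, all $x\in\R^N$ with $x_{[i]}\leq X_{[i]}$ for $i\leq k$ satisfy $R(x)\leq\ES_\alpha(X)$. In particular,
\[\P\big(\widehat R_N>\ES_\alpha(X)\big)\leq1-\Phi(z).\]
\item Let $\sigma<\infty$ and let $u\mapsto\VAR_u(X)$ be $L$-Lipschitz on $[1-2\alpha,1-\frac\alpha2]$.
If $\sqrt{(z^2+K)/N}\leq\varepsilon\leq\frac1{40}\sqrt\alpha$, then
\[
\P\big(\widehat R_N<\ES_\alpha(X)-C(\varepsilon\sigma+L\varepsilon^2)\big)\leq6\exp(-N\varepsilon^2).
\]
\end{enumerate}
\end{theorem}

With $z^2$ proportional to $N\varepsilon^2$, the estimator $\widehat R_N$ therefore has the accuracy and robustness of the estimator in \cite{BE}, up to constants.
In addition it is a lower confidence bound of level $\Phi(z)$ whether or not their assumptions hold.

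\subsection{Related literature}

Finite sample bounds for the expected shortfall have mostly been derived from concentration inequalities, under boundedness or moment assumptions; see \cite{BE,Brown,MMAR,TL}.
They do not give the normal quantile.
For the mean, recent work on non-asymptotic confidence intervals of Gaussian length for unbounded data, and on its limits, includes \cite{HMN,OOR,RM}.

For self-normalized sums, the ratio of the tail to $\Pb(z)$ tends to one under moment assumptions \cite{JSW}.
Edgeworth expansions show that, for a fixed smooth distribution, positive skewness makes the upper tail of Student's statistic eventually lighter than the normal one \cite{Hall}.
Such results are not uniform over all distributions.
The classical uniform results need structure.
For symmetric summands the tail is at most $3.18\,\Pb(z)$, and this constant is essentially optimal \cite{BD}.
For Gaussian scale mixtures the $t$-test is conservative at small levels \cite{BakSz}.
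We know of no earlier result giving the bound $\Pb(z)$ itself for a studentized estimator under every distribution, or identifying a threshold like $\alpha_*$.

Our probabilistic input is the theorem of Vlassis and Thomas \cite{VT} that Gaffke's test \cite{Gaffke} for the mean of non-negative variables is valid; see also \cite{Abraham,MRSWW,ZD}.
The asymptotic efficiency of the associated interval for bounded means is studied in \cite{MRSWW}.
Together with \eqref{eq:RU}, that theorem directly gives a lower confidence bound for $\ES_\alpha(X)$ in terms of quantiles of Dirichlet averages.
Our contribution is a deterministic comparison of these quantiles with normal quantiles, without error term and in the sharp range.

The comparison passes through a beta law with matching moments, in the spirit of Satterthwaite's approximation \cite{Satt}, for which error bounds are given in \cite{BRSS}.
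Interpolating between gamma convolutions and reading off a sign from the shape of an auxiliary density is the method of \cite{SzBak,RS,Hallman}.
The relevance of inflection points when the variance is fixed was pointed out by Hallman \cite{Hallman}.
We locate the first one in Lemma \ref{lem:inflection}, using a theorem of Kwa\'snicki \cite{Kw}.
For the beta law we use the signed root of the likelihood ratio, as in \cite{ZS}, with the parameters shifted by $\frac13$, as in the approximations of \cite{PP}.

\subsection{Extensions}

The proof also gives a result on ordinary means.
For $y\in\R^N$ write
\[
\W(y):=\overline y-\zeta s(y).
\]

\begin{corollary}\label{cor:mean}
Let $N>z^2$ and $N\alpha_*(z)\geq2$.
If $Y_1,\dots,Y_N$ are independent and non-negative with means at most $\mu\in(0,\infty)$, then (with $0/0:=0$)
\[
\P\Big(\min\Big\{\W(Y),\ \alpha_*(z)\frac{\sum_iY_i^2}{\sum_iY_i}\Big\}\geq\mu\Big)\leq1-\Phi(z).
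\]
\end{corollary}

At confidence $97.5\%$, the minimum equals $\W(Y)$ as soon as $s(Y)\geq1.44\,\overline Y$.
Mixtures of expected shortfalls can be treated too, with the same $z$ for any number of levels.

\begin{corollary}\label{cor:mix}
Assume \eqref{eq:cond}.
Let $\alpha_1,\dots,\alpha_J\in(0,\alpha]$, let $\pi_1,\dots,\pi_J>0$ sum to one, and for $c\in\R^J$ put $h_c(x):=\sum_j\pi_j(c_j+\frac1{\alpha_j}(x-c_j)^+)$.
Then, for every $X$,
\[
\P\Big(\inf_{c\in\R^J}\W\big((h_c(X_i))_{i=1}^N\big)>\sum_j\pi_j\ES_{\alpha_j}(X)\Big)\leq1-\Phi(z).
\]
\end{corollary}

\subsection{Structure of the paper}

Theorems \ref{thm:main} and \ref{thm:robust} and the two corollaries are proved in Section \ref{sec:proofs}.
Section \ref{sec:opt} contains the proof of Theorem \ref{thm:sharp} and shows that $k$ cannot be taken essentially smaller.

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:robust}}\label{sec:proofs}

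We abbreviate $\alpha_*=\alpha_*(z)$. Note that $\alpha_*<\frac12$ and that, for $p<\frac12$,
\begin{equation}\label{eq:astar}
p\leq\alpha_*\quad\Longleftrightarrow\quad(1-2p)z^2\geq1+p,
\end{equation}
with equality on one side if and only if there is equality on the other.

Let $E_0,\dots,E_N$ be independent standard exponential variables.
For a deterministic vector $y\in[0,\infty)^N$ and $\mu>0$, Gaffke's statistic is
\[
G(y,\mu):=\P\Big(\frac{\sum_{i=1}^Ny_iE_i}{\sum_{i=0}^NE_i}\leq\mu\Big).
\]
It is symmetric and non-increasing in the coordinates of $y$, and it does not change when $y$ and $\mu$ are multiplied by the same positive number.
We use the following result without proof; it is also stated in \cite[Section 2]{Abraham}.

\begin{theorem}[Vlassis and Thomas \cite{VT}]\label{thm:VT}
If $Y_1,\dots,Y_N$ are independent and non-negative with means at most $\mu$, then $\P(G(Y,\mu)\leq\delta)\leq\delta$ for every $\delta\in(0,1)$.
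\end{theorem}

Most of the work goes into the following deterministic inequality.

\begin{proposition}\label{prop:key}
Let $N>z^2$ and $N\alpha_*\geq2$.
If $y\in[0,\infty)^N$ and $\mu>0$ satisfy
\[
\W(y)\geq\mu\qquad\text{and}\qquad\mu\sum_iy_i\leq\alpha_*\sum_iy_i^2,
\]
then $G(y,\mu)\leq\Pb(z)$.
\end{proposition}

The proof uses three lemmas.
The first locates the region in which the density of a gamma convolution is convex.
The second uses this to bound $G$ by a beta probability, and the third compares the beta probability with $\Pb(z)$.
Below, $Z$ is standard normal, $E,E',E''$ are standard exponential, and $\Gamma_\nu$ is a gamma variable with shape $\nu$ and scale one (with $\Gamma_0=0$).
Different terms in a sum of such variables are always independent.

\begin{lemma}\label{lem:inflection}
Let $U=\eta Z+\sum_{j=1}^Jw_j\Gamma_{\nu_j}$, where $\eta>0$, $\nu_j>0$ and $w_j\in\R$.
Denote its mean by $m$ and its variance by $\tau^2$.
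If $a\geq\max\{0,w_1,\dots,w_J\}$ and $2a^2\leq\tau^2$, then the density $g$ of $U$ satisfies
\[
g''(t)\geq0\qquad\text{for all }t\leq m-a-\sqrt{\tau^2-a^2}.
\]
\end{lemma}

The bound is sharp as $\eta\to0$, since for $\nu>2$ the first inflection point of the density of $\Gamma_\nu$ is $\nu-1-\sqrt{\nu-1}$.

\begin{proof}
\emph{Step 1:}
By \cite[Corollary 1.2]{Kw}, the $n$-th derivative of a smooth infinitely divisible density changes sign exactly $n$ times, provided that its L\'evy density $\Pi$ is such that $x\Pi(x)$ and $x\Pi(-x)$ are completely monotone on $(0,\infty)$.
Here $g$ is a positive Schwartz function and $x\Pi(\pm x)=\sum_{j:\pm w_j>0}\nu_je^{-x/|w_j|}$.
Hence $g''$ changes sign exactly twice.
As $g>0$ and $g,g'$ vanish at $\pm\infty$, the signs are $+,-,+$.
So $g'$ increases up to some point $t_1$, then decreases, and finally increases to zero.
In particular $t_1$ is a global maximizer of $g'$, and
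\[
g'(t_1)>0,\qquad g''(t_1)=0,\qquad g'''(t_1)\leq0.
\]
It remains to show that $u:=m-t_1\leq a+\sqrt{\tau^2-a^2}$.

\medskip\noindent
\emph{Step 2:}
Put $S_wf(t):=\E[f(t-wE)]$.
Integration by parts gives
\begin{equation}\label{eq:resolvent}
S_wf=f-wS_wf'.
\end{equation}
The identities $\E[\Gamma_\nu f(\Gamma_\nu)]=\nu\E[f(\Gamma_\nu+E)]$ and $\E[Zf(Z)]=\E[f'(Z)]$ show that $tg(t)=\sum_j\nu_jw_jS_{w_j}g(t)-\eta^2g'(t)$.
By \eqref{eq:resolvent}, this means that
\begin{equation}\label{eq:stein}
(m-t)g(t)=\int S_wg'(t)\,\rho(dw),\qquad\text{where }\rho:=\eta^2\delta_0+\sum_j\nu_jw_j^2\delta_{w_j}.
\end{equation}
The measure $\rho$ has total mass $\tau^2$.

Set $\lambda(w):=-S_wg'''(t_1)$.
By \eqref{eq:resolvent} and $g''(t_1)=0$,
\[
S_wg''(t_1)=w\lambda(w)\qquad\text{and}\qquad S_wg'(t_1)=g'(t_1)-w^2\lambda(w).
\]
Since $t_1$ maximizes $g'$, the second identity gives $\lambda(w)\geq0$ for $w\neq0$.
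Also $\lambda(0)\geq0$ by Step 1.

\medskip\noindent
\emph{Step 3:}
Evaluate \eqref{eq:stein} and its first two derivatives at $t_1$:
\[
ug(t_1)=\tau^2g'(t_1)-\int w^2\lambda\,d\rho,\quad
ug'(t_1)-g(t_1)=\int w\lambda\,d\rho,\quad
2g'(t_1)=\int\lambda\,d\rho.
\]
The first two equations give $(u^2-\tau^2)g'(t_1)=\int w(u-w)\lambda\,d\rho$. With the third,
\[
\int\big((u-w)^2+w^2-\tau^2\big)\lambda(w)\,\rho(dw)=0.
\]
The measure $\lambda\,d\rho$ is non-negative, non-zero and supported on $(-\infty,a]$.
Hence some $w\leq a$ satisfies $(u-w)^2\leq\tau^2-w^2$, and so $u\leq w+\sqrt{\tau^2-w^2}$.
The right-hand side is increasing in $w\in[-\tau,\tau/\sqrt2]$, which completes the proof.
\end{proof}

Let $I_p(a,b)$ denote the probability that a $\mathrm{Beta}(a,b)$ variable is at most $p$.
For $y\in[0,\infty)^N\setminus\{0\}$ put
\begin{equation}\label{eq:params}
M:=\sum_i(y_i-1),\quad V:=\sum_i(y_i-1)^2,\quad p:=\frac{\sum_iy_i}{\sum_iy_i^2},\quad\kappa:=\frac{(\sum_iy_i)^2}{\sum_iy_i^2}\in[1,N].
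\end{equation}

\begin{lemma}\label{lem:merge}
If $M-3>\sqrt{V+3}$, then $G(y,1)\leq I_p(\kappa,N+1-\kappa)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ with $M-3\geq\sqrt{V+3+\eta^2}$.
Call a finitely supported measure $\nu$ on $[0,\infty)$ \emph{admissible} if its moments of order $0$, $1$ and $2$ agree with those of $\sum_i\delta_{y_i}$, and its rightmost atom has mass at least one.
For such $\nu$ let
\[
U_\nu:=\eta Z-E_0+\sum_x(x-1)\Gamma_{\nu(\{x\})}.
\]
This variable has mean $M-1$ and variance $V+1+\eta^2$.
We show that if $\nu$ has at least two atoms in $(0,\infty)$, then their number can be reduced by one without decreasing $\P(U_\nu\leq0)$.

\medskip\noindent
\emph{Step 1: a path of admissible measures.}
Let $A_0>B_0>0$ be the two rightmost atoms, with masses $\omega\geq1$ and $\beta_0$.
Put $P_j:=\omega A_0^j+\beta_0B_0^j$ for $j=1,2$.
Let $A$ decrease at unit speed from $A_0$ to $P_2/P_1$, and set
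\[
B:=\frac{P_2-\omega A^2}{P_1-\omega A},\qquad\beta:=\frac{(P_1-\omega A)^2}{P_2-\omega A^2}.
\]
Then $\omega A^j+\beta B^j=P_j$ for $j=1,2$.
Moreover $0<B\leq A$, with $B=A$ at the end of the path.
Differentiating the two constraints gives
\[
\beta\dot B=\frac{\omega(2A-B)}B>0,\qquad\dot\beta=-\frac{2\omega(A-B)}{B^2}\leq0.
\]
Replace $\omega\delta_{A_0}+\beta_0\delta_{B_0}$ in $\nu$ by $\omega\delta_A+\beta\delta_B+(\beta_0-\beta)\delta_0$.
The resulting measures, still denoted by $\nu$, are admissible, and at the end of the path the two atoms have merged.

\medskip\noindent
\emph{Step 2: the derivative along the path.}
For $\xi\in i\R$ put $\Lambda:=\E[e^{-\xi U_\nu}]$ and $Q(x):=(1+(x-1)\xi)^{-1}$.
Then
\begin{align*}
\frac{\dot\Lambda}\Lambda
&=\omega\xi Q(A)-\beta\dot B\,\xi Q(B)-\dot\beta\,\xi\int_0^BQ(x)\,dx\\
&=\omega\xi\Big(Q(A)-\frac{2A-B}BQ(B)+\frac{2(A-B)}{B^2}\int_0^BQ(x)\,dx\Big).
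\end{align*}
The bracket vanishes when $Q$ is replaced by an affine function.
So we may subtract from $Q$ its affine interpolant at $A$ and $B$.
The difference is $(A-x)(B-x)\xi^2Q(A)Q(B)Q(x)$, and therefore
\[
\dot\Lambda=\frac{2\omega(A-B)}{B^2}\int_0^B(A-x)(B-x)\,\xi^3Q(A)Q(B)Q(x)\Lambda\,dx.
\]
Now $Q(A)Q(B)Q(x)\Lambda$ is the transform of the density $g_x$ of
\[
U_\nu+(A-1)E+(B-1)E'+(x-1)E''.
\]
Fourier inversion, which is justified by the Gaussian factor in $\Lambda$ and by $|Q|\leq1$, yields
\begin{equation}\label{eq:derivative}
\frac{d}{d(-A)}\P(U_\nu\leq0)=\frac{2\omega(A-B)}{B^2}\int_0^B(A-x)(B-x)\,g_x''(0)\,dx.
\end{equation}

\medskip\noindent
\emph{Step 3: the sign.}
We apply Lemma \ref{lem:inflection} to $g_x$ with $a=A-1$.
This is the largest weight, it is positive because $M>0$, and the variance of $g_x$ is at least $(\omega+1)a^2\geq2a^2$.
With $b:=B-1$ and $c:=x-1$, the lemma shows that $g_x''(t)\geq0$ for
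\[
t\leq M-1+b+c-\sqrt{V+1+\eta^2+b^2+c^2}.
\]
The right-hand side is increasing in $b$ and in $c$, and $b,c\geq-1$.
It is therefore at least $M-3-\sqrt{V+3+\eta^2}\geq0$.
Hence \eqref{eq:derivative} is non-negative.

Starting from $\sum_i\delta_{y_i}$, finitely many mergers lead to the only admissible measure with a single positive atom, namely $\kappa\delta_{1/p}+(N-\kappa)\delta_0$.
Let $\eta\to0$. Since the limiting variables have no atoms,
\[
G(y,1)=\P\Big(\sum_i(y_i-1)E_i-E_0\leq0\Big)\leq\P\Big(\big(\tfrac1p-1\big)\Gamma_\kappa-\Gamma_{N+1-\kappa}\leq0\Big).
\]
The last probability is $I_p(\kappa,N+1-\kappa)$.
\end{proof}

In the next lemma, $v(x):=x(1-x)$.

\begin{lemma}\label{lem:beta}
Let $N\geq5$, $\kappa\in[1,N]$, $z>1$ and $0<p\leq\alpha_*(z)$.
If
\begin{equation}\label{eq:beta.ass}
\kappa-Np\geq z\sqrt{\kappa(1-2p)+Np^2},
\end{equation}
then $I_p(\kappa,N+1-\kappa)\leq\Pb(z)$.
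\end{lemma}

\begin{proof}
Since $\alpha_*$ is increasing and $\Pb$ is decreasing, we may increase $z$ until \eqref{eq:beta.ass} is an equality.
Set
\[
a:=\kappa-\tfrac13,\quad b:=N-\kappa+\tfrac23,\quad n:=a+b=N+\tfrac13,\quad p_0:=\frac an,\quad w:=nv(p_0)=\frac{ab}n.
\]
As $a,b\geq\frac23$ and $n\geq\frac{16}3$, we have $\frac7{12}\leq w\leq\frac n4$.
Further set
\[
\theta:=1-2p,\qquad c:=\frac{1+p}3,\qquad d:=n(p_0-p),\qquad h:=\frac{d^2}n.
\]
Then $\kappa-Np=d+c>0$, and \eqref{eq:beta.ass} and \eqref{eq:astar} read
\begin{equation}\label{eq:beta.two}
(d+c)^2=z^2\big(Nv(p)+\theta(d+c)\big),\qquad\theta z^2\geq3c.
\end{equation}
In particular $d+c\geq\theta z^2\geq3c$, so $d>0$ and $p<p_0$.

\medskip\noindent
\emph{Step 1: a change of variables.}
For $x\in(0,p_0)$ define $r(x)>0$ by
\[
\frac{r(x)^2}2=a\log\frac{p_0}x+b\log\frac{1-p_0}{1-x}.
\]
Let $\Theta$ have density $2(1-t)$ on $[0,1]$.
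Taylor's formula for the relative entropy in its first argument gives
\begin{equation}\label{eq:taylor}
r(x)^2=n(p_0-x)^2\,\E\Big[\frac1{v(x+\Theta(p_0-x))}\Big].
\end{equation}
By concavity, the denominator is at least $H:=(1-\Theta)v(x)+\Theta v(p_0)$.
The substitution $t\mapsto t/(1-t)$ shows that $\E[H^{-3}]=v(x)^{-2}v(p_0)^{-1}$.
By Jensen's inequality, the expectation in \eqref{eq:taylor} is thus at most $v(x)^{-2/3}v(p_0)^{-1/3}$, and
\[
-r'(x)=\frac{n(p_0-x)}{v(x)r(x)}\geq\sqrt n\,v(p_0)^{1/6}v(x)^{-2/3}.
\]
The $\mathrm{Beta}(\kappa,N+1-\kappa)$ density at $x<p_0$ equals
\[
\frac{\Gamma(n+\frac23)}{\Gamma(a+\frac13)\Gamma(b+\frac13)}\,p_0^a(1-p_0)^b\,e^{-r(x)^2/2}\,v(x)^{-2/3}.
\]
Define $\epsilon_s(x)$ by $\Gamma(x+s)=\sqrt{2\pi}\,x^{x+s-1/2}e^{-x+\epsilon_s(x)}$.
Integrating over $(0,p)$, we obtain
\begin{equation}\label{eq:beta.r}
I_p(\kappa,N+1-\kappa)\leq e^{\Delta}\,\Pb(r(p)),\qquad\Delta:=\epsilon_{2/3}(n)-\epsilon_{1/3}(a)-\epsilon_{1/3}(b).
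\end{equation}

\medskip\noindent
\emph{Step 2: $\Delta\leq\frac1{18w}$.}
We use Binet's formula in the form
\[
\epsilon_s(x)=\int_0^\infty\Big(\frac{t/2}{\sinh(t/2)}e^{(\frac12-s)t}-1-(\tfrac12-s)t\Big)\frac{e^{-xt}}{t^2}\,dt.
\]
(Both sides vanish as $x\to\infty$, and their derivatives agree by Gauss's integral for the digamma function.)
Since $e^{-t^2/24}\leq\frac{t/2}{\sinh(t/2)}\leq1$, the bracket is at least $-t^2/24$ for $s=\frac13$ and at most $t^2/72$ for $s=\frac23$.
Therefore
\[
\Delta\leq\frac1{72n}+\frac1{24a}+\frac1{24b}\leq\Big(\frac1{288}+\frac1{24}\Big)\frac1w\leq\frac1{18w}.
\]

\medskip\noindent
\emph{Step 3: $r(p)^2\geq z^2+\frac1{9w}$.}
We have $v(p+t)=v(p)+\theta t-t^2$, $\E[\Theta]=\frac13$ and $\E[\Theta^2]=\frac16$.
Jensen's inequality in \eqref{eq:taylor} gives
\[
r(p)^2\geq\frac{d^2}D,\qquad\text{where }D:=nv(p)+\frac{\theta d}3-\frac h6>0.
\]
Since $w=nv(p)+\theta d-h$ and $w\geq\frac7{12}$,
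\begin{equation}\label{eq:D}
D\leq w+\tfrac56h\leq w\big(1+\tfrac32h\big).
\end{equation}
On the other hand, by \eqref{eq:beta.two},
\[
d^2=(d+c)^2-(2d+c)c\geq z^2\Big(Nv(p)+\frac{\theta d}3+\frac{2\theta c}3\Big).
\]
In particular $h\geq\frac{15}{16}z^2v(p)$.
Using also $\frac23\theta cz^2\geq2c^2\geq\frac29$, we find
\begin{align*}
d^2-z^2D&\geq z^2\Big(\frac{2\theta c}3-\frac{v(p)}3+\frac h6\Big)
\geq\frac29+\frac h6+z^2v(p)\Big(\frac5{32}(z^2-1)-\frac13\Big)\\
&\geq\frac29+\frac h6+v(p)\,z^2\Big(\frac5{32}z^2-\frac12\Big)
\geq\frac29+\frac h6-\frac14\cdot\frac25\geq\frac19\Big(1+\frac32h\Big).
\end{align*}
Dividing by $D$ and using \eqref{eq:D} proves the claim of this step.

Finally, $x\mapsto e^{x^2/2}\Pb(x)$ is decreasing, so Step 3 gives $\Pb(r(p))\leq e^{-1/(18w)}\Pb(z)$.
The lemma follows from \eqref{eq:beta.r} and Step 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
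By scaling, let $\mu=1$, and use the notation \eqref{eq:params}.
The assumption $N\alpha_*\geq2$ implies $z>1$ and $N\geq5$.
Since $\overline y-1=M/N$ and $s(y)^2=V/N-M^2/N^2$, the two assumptions on $y$ are equivalent to
\begin{equation}\label{eq:two.ass}
M\geq z\sqrt V\qquad\text{and}\qquad p=\frac{M+N}{V+2M+N}\leq\alpha_*.
\end{equation}
The second inequality gives $\alpha_*V\geq(1-2\alpha_*)(M+N)$.
As $z^2-1=\frac{3\alpha_*}{1-2\alpha_*}$, it follows that
\[
M^2-V\geq(z^2-1)V\geq3(M+N).
\]
Hence $M>3$, and if $M<N+2$ then $M^2-V>6M-6$.
If instead $M\geq N+2$, then $M\geq2(1+\alpha_*)/\alpha_*$ and
\[
M^2-V\geq(1-z^{-2})M^2=\frac{3\alpha_*}{1+\alpha_*}M^2\geq6M.
\]
In both cases $(M-3)^2>V+3$, so Lemma \ref{lem:merge} gives $G(y,1)\leq I_p(\kappa,N+1-\kappa)$.
Moreover $pM=\kappa-Np$ and $p^2V=\kappa(1-2p)+Np^2$.
By \eqref{eq:two.ass}, Lemma \ref{lem:beta} applies and completes the proof.
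\end{proof}

We would like to apply Proposition \ref{prop:key} to the excesses $(X_i-q)^+$.
Its second assumption may fail when many observations lie just above $q$.
The next lemma shows that it is restored by keeping only the $k$ largest excesses.
We record that $\ell(u)/u$ is increasing on $(0,1]$.
Consequently $\ell$ is increasing where it is positive, and $\ell(u)<\alpha$ if and only if $u<u_*$.

\begin{lemma}\label{lem:threshold}
Assume \eqref{eq:cond}.
Let $y\in[0,\infty)^N$, $\mu>0$ and $t:=y_{[k]}$.
If
\[
\alpha t+\W\big((y-t)^+\big)\geq\mu,
\]
then $G(y,\mu)\leq\Pb(z)$.
\end{lemma}

\begin{proof}
We may assume that $\mu=\alpha$ and $y_1\geq\dots\geq y_N$.
Let $\mathbf e$ be the indicator vector of $\{1,\dots,k\}$ and put $y':=t\mathbf e+(y-t)^+\leq y$.
The functional $\W$ is positively homogeneous and superadditive, and $\W(\mathbf e)=\ell(k/N)\geq\alpha$.
Hence $\W(y')\geq\alpha$.
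By Proposition \ref{prop:key} and the monotonicity of $G$, it suffices to show that
\begin{equation}\label{eq:goal}
\alpha\sum_iy_i'\leq\alpha_*\sum_i(y_i')^2.
\end{equation}
This is clear if $t\geq1$, since then all non-zero coordinates of $y'$ are at least one.

Let $t<1$ and put $x:=(y-t)^+/(1-t)$, so that $\W(x)\geq\alpha$.
Define
\[
\lambda:=\frac{\sum_ix_i^2}{\sum_ix_i},\qquad u:=\frac{(\sum_ix_i)^2}{N\sum_ix_i^2}.
\]
Then $\overline x=\lambda u$ and $\W(x)=\lambda\ell(u)$.
The vector $x\neq0$ has at most $k-1$ non-zero coordinates.
Hence $k\geq2$ and, by the Cauchy--Schwarz inequality, $u\leq\frac{k-1}N<u_*$.
This has two consequences.
First, $\ell(u)<\alpha$, so $\lambda>1$, that is, $\sum_ix_i(x_i-1)>0$.
Second, $\alpha\leq\overline x\,\ell(u)/u\leq\overline x\,\alpha/u_*$, so $\sum_ix_i\geq Nu_*>k-1$.
Since $y_i'=t+(1-t)x_i$ for $i\leq k$,
\[
\sum_iy_i'(y_i'-1)=t(1-t)\Big(\sum_ix_i-k\Big)+(1-t)^2\sum_ix_i(x_i-1)\geq-\frac14.
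\]
Finally, $S:=\sum_iy_i'$ satisfies $S\geq k-1\geq1$ and $S\geq N\W(y')\geq\alpha N$.
Thus
\[
\alpha_*\sum_i(y_i')^2-\alpha S\geq(\alpha_*-\alpha)\Big(S-\frac14\Big)-\frac\alpha4\geq\frac2N\cdot\frac{3\alpha N}4-\frac\alpha4>0,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Theorem \ref{thm:robust}(i)]
We may assume that $\ES_\alpha(X)<\infty$.
Put $Y_i:=(X_i-q)^+$ and $\mu:=\E[Y_1]=\alpha(\ES_\alpha(X)-q)$.
Suppose that some $x$ with $x_{[i]}\leq X_{[i]}$ for $i\leq k$ satisfies $R(x)>\ES_\alpha(X)$.
Since $R$ depends only on the $k$ largest coordinates, we may lower the others and permute, so that $x_i\leq X_i$ for all $i$.

Put $y:=(x-q)^+\leq Y$, $t:=y_{[k]}$ and $c:=q+t=\max\{q,x_{[k]}\}$.
The vector $(y-t)^+=(x-c)^+$ is the image of $(x-x_{[k]})^+$ under a $1$-Lipschitz function, so $s((x-c)^+)\leq\alpha\Sigma(x)$.
By \eqref{eq:RU} for the empirical measure, $\alpha c+\overline{(x-c)^+}\geq\alpha T(x)$.
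Therefore
\[
\alpha t+\W\big((y-t)^+\big)\geq\alpha(R(x)-q)>\mu.
\]
If $\mu=0$, then $Y=0$ almost surely and this is impossible.
If $\mu>0$, then Lemma \ref{lem:threshold} gives $G(Y,\mu)\leq G(y,\mu)\leq\Pb(z)$.
The event $\{G(Y,\mu)\leq\Pb(z)\}$ does not involve $x$, and by Theorem \ref{thm:VT} its probability is at most $\Pb(z)$.

This proves the first claim of Theorem \ref{thm:robust}(i).
The second follows because $\widetilde X_{[i+K]}\leq X_{[i]}$ for $i\leq k$.
Theorem \ref{thm:main} is the case $x=(X_1,\dots,X_N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}(ii)]
Keep the notation $Y_i$ and $\mu$, and put $\tau^2:=\E[Y_1^2]$.
As $\P(Y_1>0)\leq\alpha$, we have $\mu^2\leq\alpha\tau^2$, and so $\tau^2\leq2\alpha^2\sigma^2$.
Let $\gamma:=20\varepsilon\sqrt\alpha\leq\frac\alpha2$ and $q_\pm:=\VAR_{1-\alpha\pm\gamma}(X)$, so that $|q_\pm-q|\leq L\gamma$.
From $\zeta\leq2\varepsilon$, $u_*\leq\alpha+\zeta\sqrt\alpha+\zeta^2$ and $\max\{1,K\}\leq N\varepsilon^2$ we get $k+2K\leq(\alpha+\frac\gamma2)N$.

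\medskip\noindent
\emph{Step 1:}
Put $Y_i':=Y_i\wedge\frac\tau\varepsilon$.
Then $\E[Y_1']\geq\mu-\tau\varepsilon$ and $\E[(Y_1')^4]\leq\tau^4/\varepsilon^2$.
Recall that $\P(X>\VAR_u(X))\leq1-u\leq\P(X\geq\VAR_u(X))$.
Thus each of the four counts below is stochastically comparable, in the required direction, to a binomial variable with success probability $\alpha$ or $\alpha\pm\gamma$.
By Bernstein's inequality, each of the following six statements fails with probability at most $\exp(-N\varepsilon^2)$:
\begin{align*}
|\{i:X_i\geq q_-\}|&\geq(\alpha+\tfrac\gamma2)N,& |\{i:X_i>q_+\}|&<\alpha N,\\
|\{i:X_i\geq q\}|&\geq(\alpha-\gamma)N,& |\{i:X_i>q\}|&\leq(\alpha+\gamma)N,\\
\tfrac1N\textstyle\sum_iY_i'&\geq\mu-4\tau\varepsilon,& \tfrac1N\textstyle\sum_i(Y_i')^2&\leq4\tau^2.
\end{align*}
Assume from now on that all of them hold.

\medskip\noindent
\emph{Step 2:}
Let $b:=q+\tau/\varepsilon$.
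Put $x_i:=\widetilde X_{[i+K]}\wedge b$ for $i\leq N-K$, and $x_i:=x_{N-K}\wedge X_{[N]}$ for $i>N-K$.
Then $\widehat R_N\geq R(x)$.
Moreover $x_i\leq X_{[i]}\wedge b$ for all $i$, and $x_i\geq X_{[i+2K]}\wedge b$ for $i\leq N-2K$.
In particular $q_-\leq x_k\leq x_{\lceil\alpha N\rceil}\leq q_+$.

The convex function $c\mapsto\alpha c+\overline{(x-c)^+}$ attains its minimum $\alpha T(x)$ at $x_{\lceil\alpha N\rceil}$.
By the second line in Step 1 and $2K\leq\gamma N$, it has a subgradient at $q$ of modulus at most $2\gamma$.
Hence
\[
\alpha T(x)\geq\alpha q+\overline{(x-q)^+}-2L\gamma^2\geq\alpha q+\mu-4\tau\varepsilon-\frac{2K}N\cdot\frac\tau\varepsilon-2L\gamma^2.
\]
Next, $(x_i-x_k)^+\leq(x_i-q)^++L\gamma$ for $i\leq k$, and $(x_i-x_k)^+=0$ otherwise.
So $\alpha\Sigma(x)\leq2\tau+L\gamma\sqrt{2\alpha}$.
Altogether,
\[
\ES_\alpha(X)-R(x)\leq\frac{6\tau\varepsilon+2L\gamma^2+2\varepsilon(2\tau+L\gamma\sqrt{2\alpha})}\alpha\leq C(\varepsilon\sigma+L\varepsilon^2).\qedhere
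\]
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:mean} and \ref{cor:mix}]
Corollary \ref{cor:mean} follows from Proposition \ref{prop:key} and Theorem \ref{thm:VT}.

For Corollary \ref{cor:mix} we may assume that $\E[X^+]<\infty$.
Put $q_j:=\VAR_{1-\alpha_j}(X)$, $f(x):=\sum_j\frac{\pi_j}{\alpha_j}(x-q_j)^+$ and $Y_i:=f(X_i)$.
By \eqref{eq:RU}, $\mu:=\E[Y_1]=\sum_j\pi_j(\ES_{\alpha_j}(X)-q_j)$.
Choose $c_j:=\max\{q_j,X_{[k]}\}$ and let $t:=f(X_{[k]})=Y_{[k]}$.
Then
\[
h_c(X_i)=\sum_j\pi_jc_j+(Y_i-t)^+\qquad\text{and}\qquad\sum_j\pi_j(c_j-q_j)\leq\alpha t.
\]
So the event in the corollary implies $\alpha t+\W((Y-t)^+)>\mu$.
As in the proof of Theorem \ref{thm:main}, this has probability at most $\Pb(z)$.
\end{proof}

\section{On the optimality}\label{sec:opt}

Throughout this section, $\alpha$ and $z$ are fixed and $N\to\infty$.

\subsection{The Gaussian tail is attained}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
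Since $k/N\to\alpha$ and the quantile function is continuous at $1-\alpha$, we have $X_{[k]}\to q$ in probability.
With $Y_i=(X_i-q)^+$,
\[
|\alpha\widehat\sigma_N-s(Y)|\leq|X_{[k]}-q|,
\]
and $s(Y)\to\alpha\sigma$ by the law of large numbers.
Thus $\widehat\sigma_N\to\sigma$ in probability.
The claim follows from Theorem \ref{thm:clt} and Slutsky's lemma.
\end{proof}

\subsection{The critical level}

If $X$ is Bernoulli with parameter $p<\alpha$, then $\ES_\alpha(X)=p/\alpha$.
We write $S_N:=\sum_iX_i$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Fix $p_\infty$ with $\max\{\alpha_*,0\}<p_\infty<\alpha$.
Put $j:=\lfloor Np_\infty\rfloor$ and let $X$ be Bernoulli with parameter $p:=\ell(j/N)-N^{-2}$. Note that $p\to p_\infty$.
If $j\leq S_N<\alpha N$, then $X_{[k]}=0$, and
\[
\widehat T_N-\zeta\widehat\sigma_N=\frac{\ell(S_N/N)}\alpha>\frac p\alpha=\ES_\alpha(X).
\]
As $\P(S_N\geq\alpha N)$ is exponentially small, the probability in \eqref{eq:main} is at least $\P(S_N\geq j)-O(1/N)$.

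Put $\theta:=1-2p$ and $\tau_N^2:=Np(1-p)$, and let $\varphi=\Phi'$.
The Edgeworth expansion of the binomial law, which is uniform for $p$ in compact subsets of $(0,1)$ (see \cite[Chapter VII]{Usp}), states that
\[
\P(S_N\geq j)=\Pb(x)+\frac{\theta(x^2-1)}{6\tau_N}\varphi(x)+O\Big(\frac1N\Big),\qquad x:=\frac{j-\frac12-Np}{\tau_N}.
\]
By the definition of $p$,
\[
j-Np=z\sqrt{\tau_N^2+\theta(j-Np)+O(1)}+O(N^{-1/2})=z\tau_N+\frac{\theta z^2}2+O(N^{-1/2}).
\]
Thus $x=z+\frac{\theta z^2-1}{2\tau_N}+O(\frac1N)$, and
\begin{align*}
\P(S_N\geq j)&=\Pb(z)+\frac{\varphi(z)}{3\tau_N}\big(1+p-\theta z^2\big)+O\Big(\frac1N\Big)\\
&=\Pb(z)+\frac{(2z^2+1)\varphi(z)}{3\tau_N}\,(p-\alpha_*)+O\Big(\frac1N\Big).
\end{align*}
The middle term is positive and of order $N^{-1/2}$, which completes the proof.
\end{proof}

\subsection{The number of observations in the variance estimate}\label{sec:k}

\begin{proposition}
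Let $0\leq z'<z$.
Suppose that $k$ in the definition of $\widehat\sigma_N$ is replaced by an integer $k'\geq\alpha N$ with $k'=\alpha N+z'\sqrt{\alpha(1-\alpha)N}+o(\sqrt N)$.
Then there are Bernoulli distributions, depending on $N$, along which the lower limit of the probability in \eqref{eq:main} is at least $\Pb(z')>\Pb(z)$.
\end{proposition}

\begin{proof}
Take $p=\alpha-N^{-2}$.
If $S_N\geq k'$, then $X_{[k']}=1$.
Hence $\widehat\sigma_N=0$ and $\widehat T_N=1>\ES_\alpha(X)$.
By the central limit theorem, $\P(S_N\geq k')\to\Pb(z')$.
\end{proof}

\end{document}
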